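\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{White Noise from Non-Stochastic Interacting Rotors\\ on Sparse Directed Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study kicked rotors on a directed Erd\H{o}s--R\'enyi graph with $n$ vertices and mean degree $d\to\infty$. The interaction is a trigonometric polynomial of mean zero, divided by the in-degree. The initial phases and velocities are deterministic, and equidistributed modulo $2\pi$ at a polynomial rate. An uncoupled rotor is integrable, no noise is added, and in the mean-field limit every velocity is constant. We prove that if $d\log d=o(\log n)$, then on the time scale $d$ the empirical measure of the velocity increments converges to the law of a Brownian motion with an explicit diffusion constant. After diffusive rescaling the same holds on every time scale $T\to\infty$ with $T\le\exp(d^{c})$ and $T\log d=o(\log n)$, for a small constant $c>0$. The proof rests on a structure theorem for the limiting Galton--Watson tree: for stretched-exponential times, the input to a rotor is close in total variation to Gaussian white noise plus an independent remainder.
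\end{abstract}

\section{Noise and Structure in Networks of Interacting Particles}

Models of large networks usually represent irregular activity by driving each unit with its own white noise. On random graphs of diverging degree, such models have the same limit and the same large deviations as on the complete graph \cite{CDG,OR}. MacLaurin \cite{Mac} removed the noise. He considered deterministic particles on a sparse directed random graph, with the interaction divided by the in-degree and the mean degree $d$ diverging arbitrarily slowly. His motivation was a dispute in neuroscience: does irregular activity need a source of noise, or can the frozen structure of the network produce it? That paper, like the work of Dupuis and Medvedev \cite{DM} on dense graphs, concerns bounded time intervals, over which the graph changes the macroscopic behaviour only through exponentially rare events.

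This paper takes up the question on longer time intervals, for a network of rotors in statistical equilibrium. We show that a \emph{typical} graph produces white noise. Each rotor receives at each step a force of size $d^{-1/2}$. If successive forces were independent, its velocity would diffuse on the kinetic time scale $d$. This is the random phase approximation of Chirikov \cite{Chi}; see \cite{KK} for simulations of coupled symplectic maps. The forces, however, always come from the same $d$ or so neighbours, and heuristically the motion is exponentially sensitive to perturbations after a time $d^{1/3}$. We prove that the approximation nevertheless gives the correct limit, at the kinetic time and far beyond it.

The earlier derivations of noise that we know of have an ingredient which is absent here. In the theory of chaotic and balanced neural networks \cite{SCS,VS} the couplings are of order $d^{-1/2}$ instead of $d^{-1}$, so that fluctuations matter already on bounded time intervals. In \cite{DL,PST} the uncoupled units are chaotic. In the stochastic acceleration problem the force is a prescribed mixing field \cite{KP} or a prescribed Gaussian one \cite{EP}. For hard spheres \cite{BGS} almost every collision involves a new particle. The closest problem with mean-field normalisation is the derivation of the Lenard--Balescu diffusion for $N$ Newtonian particles near equilibrium, where the kinetic time is $N$. Duerinckx and Saint-Raymond \cite{DS} reach times $N^r$ with $r<1/18$. Duerinckx and Le Bihan \cite{DLB} reach time $N$ for a truncated hierarchy with added velocity diffusion, and they report work of Bodineau and Le Bris in which the background particles do not interact with each other. In our system every unit obeys the same deterministic law, and nothing is added or truncated. We do rely on the graph being directed and locally a tree, and on the equidistribution of the initial data. We make no claim about undirected graphs, the complete graph, or other initial data.

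The method is an induction along the tree. Suppose that the neighbours of a rotor are approximately driven by a weak white noise plus an independent remainder. Their paths can then be resampled independently in disjoint time windows, and this gives the sum of their signals a white component. Shear turns small changes of velocity into changes of phase of order one, so this component is as strong as the one we assumed. The approximation error would be multiplied by $d$ in each generation, but it is repaired by a dimension-free consequence of Nelson's hypercontractivity \cite{Nel}. We start the induction by placing noise so deep in the tree that it cannot reach the root in the time considered. The conclusion therefore holds for the deterministic system.

Once found, the weak noise supplies the regularity needed to identify the limit, much as an added noise does in \cite{OVY}. We also use Lindeberg's replacement method, Bismut's integration by parts \cite{Bis}, Kraichnan's closed equation for a spectrum in a white-in-time field \cite{Kra}, and the reduction of sparse networks to trees \cite{LRW,ORS}. The setting and the question come from \cite{Mac}, but none of its theorems is used.

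Section 2 states two theorems on the tree and one on the Erd\H{o}s--R\'enyi graph. Section 3 deduces the third from the second. Sections 4 and 5 prove the first and the second.

\subsection{Notation}

We write $\T=\R/2\pi\mathbb Z$. Integrals and densities on tori refer to the uniform probability measure. Time intervals are intervals of integers, sequences are interpolated linearly when regarded as continuous paths, and $\nabla^2x_t=x_{t+1}-2x_t+x_{t-1}$. The total variation distance between the laws of $X$ and $Y$ is $\TV(X,Y)$. We identify $\mathbb C^m$ with the Euclidean space $\R^{2m}$. The letter $Z=(Z_{t,p})$ denotes an array of independent standard complex Gaussians, with $\E|Z_{t,p}|^2=1$, independent of whatever it is added to.

A parameter $\delta\in(0,10^{-4}]$ is fixed throughout. In Sections 4 and 5, the constants $c,C>0$ depend only on $\delta$ and on the interaction $F$, and $d$ is larger than a threshold with the same dependence.

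\section{Statement of Problem and Main Results}

Fix a nonzero trigonometric polynomial of mean zero,
\[
F(x)=\sum_{p=1}^P\mathrm{Re}\,(c_pe^{\ii px}),\qquad D=\int_\T F^2=\frac12\sum_{p=1}^P|c_p|^2 .
\]
On a directed graph, let $\Xi_j$ be the set of vertices that send an edge to $j$, and let $\kappa^j=|\Xi_j|$. Rotor $j$ has a phase $x^j_t\in\T$ and a velocity $v^j_t\in\R$, which evolve by
\begin{equation}\label{dyn}
v^j_{t+1}=v^j_t+\frac1{\kappa^j}\sum_{l\in\Xi_j}F(x^l_t-x^j_t),\qquad x^j_{t+1}=x^j_t+v^j_{t+1}.
\end{equation}
An empty average is zero. For $F=\sin$ these are coupled standard maps. The recursion is also the time-one map of the differential equation $\dot v^j=a_1(t)(\kappa^j)^{-1}\sum_{l\in\Xi_j} F(x^l-x^j)$, $\dot x^j=a_2(t)v^j$, where $a_1,a_2$ are smooth $1$-periodic pulses of integral one, supported in the first and second half of the period.

Put $g(x)=(e^{\ii px})_{1\le p\le P}$, and for $s\in\mathbb C^P$ put $\cL s(x)=\sum_p\mathrm{Re}\,(c_ps_pe^{-\ii px})$. Then $F(y-x)=\cL g(y)(x)$. We call $(g(x_t))_t$ the \emph{signal} of the path $(x_t)$.

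We first consider \eqref{dyn} on the Galton--Watson tree with Poisson$(d)$ offspring, with $\Xi_j$ the set of children of $j$. The initial states are independent and uniform on $\T\times[0,2\pi)$. Let $(x_t,v_t)$ be the state of the root, $K$ its number of children, and
\[
S_t=\sum_{l=1}^Kg(x^l_t)
\]
the sum of their signals. Thus $v_{t+1}-v_t=K^{-1}\cL S_t(x_t)$.

\begin{theorem}\label{thm:noise}
There is $d_0=d_0(F,\delta)$ such that the following holds for $d\ge d_0$ and $T\le\exp(d^{\delta/3})$. Conditionally on any value of $K$ in $[d/2,2d]$, the input $S$ can be coupled with a random sequence $R$ and a Gaussian white noise $Z$, independent of the whole of $R$, so that
\[
\Prob\big(S_t=R_t+d^{1/2-3\delta}Z_t\ \text{ for all }0\le t<T\big)\ \ge\ 1-3\exp(-d^{\delta}).
\]
\end{theorem}

Each coordinate of $S_t$ has variance $K$, so the variance of the white component is smaller only by a factor of order $d^{-6\delta}$. Since the approximation is in total variation, no statistical test, even with exact measurements, can reliably tell this input from one that contains true noise. The second theorem identifies the effect of the whole input.

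\begin{theorem}\label{thm:tree}
Let $d\to\infty$ and $T\to\infty$ with $T\le\exp(d^{\delta/3})$. Then
\[
\Big(\sqrt{d/(DT)}\,(v_{\tau T}-v_0)\Big)_{0\le\tau\le1}
\]
converges in law in $\mathcal C([0,1],\R)$ to a standard Brownian motion.
\end{theorem}

\subsection{Diffusion on Sparse Erd\H{o}s--R\'enyi Graphs}

Now take $n$ vertices, and include each directed edge between distinct vertices independently with probability $d_n/n$, where $d_n\to\infty$. The initial data are deterministic. We assume that for some $a>0$,
\begin{equation}\label{init}
d_W\Big(\frac1n\sum_{j=1}^n\delta_{(x^j_0,\;v^j_0\bmod2\pi)},\ \mathrm{Unif}(\T^2)\Big)=O(n^{-a}),
\end{equation}
where $d_W$ is the Wasserstein distance of order one. An example is $x_0^j=2\pi j/n$ and $v_0^j=2\pi j\sqrt2\bmod 2\pi$. The graph is the only random object.

Part (ii) below concerns an additional variable, such as a membrane potential, that receives the same kicks as the velocity and does not act back on the rotors. Given a bounded Lipschitz function $b:\R^2\to\R$ and $y_*\in\R$, set $y^j_0=y_*$ and
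\begin{equation}\label{ydyn}
y^j_{t+1}=y^j_t+\frac1{d_n\kappa^j}\sum_{l\in\Xi_j}b(y^j_t,y^l_t)+(v^j_{t+1}-v^j_t).
\end{equation}

\begin{theorem}\label{thm:graph}
Assume \eqref{init}.

(i) Let $T_n\to\infty$ with $T_n\le\exp(d_n^{\delta/3})$ and $T_n\log d_n=o(\log n)$. Put $W^j_\tau=\sqrt{d_n/(DT_n)}\,(v^j_{\tau T_n}-v^j_0)$ for $0\le\tau\le1$. Then
\[
\frac1n\sum_{j=1}^n\delta_{(x^j_0,\;v^j_0\bmod 2\pi,\;W^j)}\ \longrightarrow\ \mathrm{Unif}(\T^2)\otimes\mathrm{Wiener}
\]
weakly, in probability.

(ii) Suppose that $d_n\log d_n=o(\log n)$, and fix $\tau_*>0$. The empirical measure of the paths $(y^j_{\tau d_n})_{\tau\le\tau_*}$ converges weakly, in probability, to the law of the McKean--Vlasov diffusion
\begin{equation}\label{MV}
dY_\tau=\int b(Y_\tau,y)\,\mathrm{Law}(Y_\tau)(dy)\,d\tau+\sqrt D\,dW_\tau,\qquad Y_0=y_*.
\end{equation}
\end{theorem}

For instance, if $d_n\log d_n=o(\log n)$ and $v_0^j\in[0,2\pi)$, then by (i) the distribution of velocities at time $\tau d_n$ converges to a solution of the heat equation $\partial_\tau f=\frac D2\partial_v^2f$. If $b$ is a bistable drift, then by (ii) the units switch between its two stable states exactly as if white noise drove them.

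\section{Proof of Theorem \ref{thm:graph}}

We assume Theorem \ref{thm:tree}, and write $d,T$ for $d_n,T_n$. In (ii) we take $T=\lceil\tau_*d\rceil$. A \emph{boost} is a map $x_t\mapsto x_t+\alpha+\beta t$, $v_t\mapsto v_t+\beta$. Applied to all rotors at once, it preserves \eqref{dyn} and all velocity increments.

\emph{The tree.} Boosts preserve the law of the initial data modulo $2\pi$, and act transitively on the initial state of the root. The increments of the root are therefore independent of its initial state. So the law of the triple in (i), taken at the root, has the stated limit.

For (ii), the path $(y_{\tau d})$ of the root is $v_{\tau d}-v_0$ plus a uniformly Lipschitz function, so the two paths are jointly tight. The paths of the children are independent copies of that of the root, independent of $K$. Since $b$ is bounded and Lipschitz, for every $A$
\[
\sup_t\ \E\sup_{|y|\le A}\Big|\frac1K\sum_{l=1}^Kb(y,y^l_t)-\E\, b(y,y_t)\Big|\to0 .
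\]
Hence every limit point solves \eqref{MV}. The solution is unique by Gronwall's inequality.

\emph{The graph.} It suffices to show that two independent uniform vertices behave asymptotically like the roots of two independent trees. Cut two such trees at depth $T$; this determines their roots up to time $T$. Their total size $\mathcal N$ has mean at most $4d^T=n^{o(1)}$. Give their vertices independent uniform labels in $\{1,\dots,n\}$. Among the children of a vertex, each label occurs an independent Poisson$(d/n)$ number of times. This is within total variation $Cd^2/n$ of the law of a set $\Xi_j$. So on the event $\mathcal N\le n^{1/4}$, and up to a further probability $Cd^2n^{-1/2}$, the labels are distinct and the labelled trees coincide with the breadth-first exploration of the graph.

By \eqref{init}, the initial data attached to the labels can be coupled with independent uniform data so that the sum of the distances has mean $O(n^{-a}\E\mathcal N)$. One step of \eqref{dyn} and \eqref{ydyn} is Lipschitz in the supremum norm, with a constant $C$ that does not depend on the graph. As $C^T\sqrt d=n^{o(1)}$, the rescaled paths in the graph and in the trees differ by $o(1)$ in probability. \qed

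\section{Proof of Theorem \ref{thm:noise}}

We use the scales
\[
k=\lfloor d^\delta\rfloor,\qquad \ell=\lfloor d^{1/3}/k\rfloor,\qquad L=k^{11}\ell,\qquad \sigma^2=\frac1{dk^7},\qquad s_*=\frac d{k^6}.
\]
Note that $\sigma^2\ell^3$ is of order $k^{-10}$. A quantity is \emph{negligible} if it is at most $Ce^{-ck}$. It remains so when multiplied by $d^Ce^{C\sqrt k}$.

\subsection{Gaussian components of sums}

For a random vector $X$ and a centred, possibly degenerate, Gaussian vector $G$, define
\[
\ee(X;G)=\inf\{\TV(X,R+G):\ R\text{ independent of }G\}.
\]
This is $1$-Lipschitz in the law of $X$. It does not increase if the covariance of $G$ is decreased, or if the same linear map is applied to $X$ and $G$. With all sums having independent terms,
\begin{equation}\label{rules}
\ee(X+X';G+G')\le\ee(X;G)+\ee(X';G'),\qquad \ee(X+X';G')\le\ee(X;G)+\ee(G+X';G').
\end{equation}
The following lemma stops errors from accumulating along the tree.

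\begin{lemma}\label{lem:repair}
If $X_1,\dots,X_{k^2}$ are independent and $\ee(X_i;G)\le k^{-4}$ for each $i$, then $\ee(\sum_iX_i;G)\le e^{-k}$. This holds in every dimension.
\end{lemma}

\begin{proof}
Consider first $k$ of the vectors, with laws $\mu_1,\dots,\mu_k$, and let $\gamma$ be the law of $G$. Choose $\pi_i$ such that $\pi_i*\gamma$ is within $2k^{-4}$ of $\mu_i$. There are functions $0\le\psi_i\le1$ with
\[
\mu_i\ge(1-\psi_i)\,(\pi_i*\gamma),\qquad\int\psi_i\,d(\pi_i*\gamma)\le2k^{-4}.
\]
Take independent $R_i\sim\pi_i$ and $G_i\sim\gamma$, and put $W=\sum_iG_i$. Since $\prod(1-\psi_i)\ge1-\sum\psi_i$, for every Borel set $A$
\begin{equation}\label{minor}
\mu_1*\dots*\mu_k(A)\ge\E\Big[\Big(1-\sum_i\E[\psi_i(R_i+G_i)\mid R_i,W]\Big)_+;\ \sum_iR_i+W\in A\Big].
\end{equation}
Call $R_i$ good if $\E[\psi_i(R_i+G_i)\mid R_i]\le k^{-5/2}$. All the $R_i$ are good with probability at least $1-2k^{-1/2}$.

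The vectors $G_i$ and $W/\sqrt k$ have law $\gamma$ and correlation $k^{-1/2}$. Nelson's theorem \cite{Nel} states that in this situation $\|\E[\psi(G_i)\mid W]\|_{k+1}\le\|\psi(G_i)\|_2$ for every $\psi$. So for a fixed good value of $R_i$, the $i$th conditional expectation in \eqref{minor} has $L^{k+1}$ norm at most $k^{-5/4}$. It exceeds $1/(10k)$ with probability at most $(10k^{-1/4})^{k+1}\le e^{-3k}/k$. Therefore
\[
\mu_1*\dots*\mu_k(A)\ge\tfrac34\,\pi*\gamma(A)-e^{-3k}\qquad\text{for all }A,
\]
where $\pi$ is the convolution of $\gamma^{*(k-1)}$ with the law of $\sum R_i$ given that all are good. It follows that $\mu_1*\dots*\mu_k$ is within $e^{-3k}$ of a law $\frac34\pi*\gamma+\frac14\pi'$.

Apply this to $k$ disjoint batches and expand the convolution. Every term has $\gamma$ as a factor, except one of mass $4^{-k}$. Finally, $ke^{-3k}+4^{-k}\le e^{-k}$.
\end{proof}

\begin{lemma}\label{lem:glue}
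Let $X$ be a finite random sequence in $\mathbb C^P$, and let $A_a\subset J_a$, where the $J_a$ are at most $e^{\sqrt k}$ disjoint sets of times, called windows. Suppose that, given some random data $\mathcal D$, the restrictions of $X$ to the windows and to the remaining times are independent, and those to the windows have densities. Suppose that for each $a$, with probability at least $1/2$, the conditional law satisfies $\ee(X|_{J_a};\sqrt s\,1_{A_a}Z)\le k^{-4}$. If $\Sigma$ is a sum of $4k^2$ independent copies of $X$, then $\ee(\Sigma;\sqrt s\,1_{\bigcup_aA_a}Z)$ is negligible.
\end{lemma}

\begin{proof}
Condition on the data of all the copies. In a given window, at least $k^2$ copies satisfy the bound, except with probability $e^{-k^2/2}$. Apply Lemma \ref{lem:repair} in each window, combine the windows by \eqref{rules}, and average over the data. For laws with densities, the infimum defining $\ee$ can be restricted to a fixed countable family, so the remainders can be chosen measurably.
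\end{proof}

\begin{lemma}\label{lem:lind}
Let $Y_1,\dots,Y_m$ be independent centred vectors with $|Y_j|\le b$, and let $G$ be a centred Gaussian vector with the covariance of $\sum Y_j$. Then
\[
\TV\Big(\sqrt sZ+\sum_jY_j,\ \sqrt sZ+G\Big)\le Cs^{-3/2}\sum_j\|\E Y_j^{\otimes3}\|_{HS}+Cmb^4s^{-2}.
\]
\end{lemma}

\begin{proof}
Let $\Theta(y)=\Prob(y+\sqrt sZ\in A)$. Its derivatives are Hermite coefficients of an indicator function. By Bessel's inequality its third and fourth derivatives have Hilbert--Schmidt norms at most $Cs^{-3/2}$ and $Cs^{-2}$. Replace the $Y_j$ one at a time by Gaussian vectors $G_j$ with the same covariances, and use Taylor's formula together with $\E|G_j|^4\le3b^4$.
\end{proof}

\subsection{A rotor driven by weak noise and a frozen field}

Call a sequence $r=(r_t)_{t\in\mathbb Z}$ in $\mathbb C^P$ \emph{admissible} if
\begin{equation}\label{adm}
\Big|\sum_{t\in J}r_{t,p}e^{\ii\beta t}\Big|\le k\sqrt{|J|/d}\qquad\text{for all $p$, all $\beta\in\R$ and all intervals $J$ with }|J|\le\ell .
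\end{equation}
Finite sequences are extended by zero. Put $f_t=\cL r_t$, and let $\zeta_t$ be independent standard real Gaussians. Consider the Markov chain
\begin{equation}\label{noisy}
v_{t+1}=v_t+f_t(x_t)+\sigma\zeta_t,\qquad x_{t+1}=x_t+v_{t+1},
\end{equation}
with state $z_t=(x_t,v_t)$ and transition operators $\cK_{s,t}$. It preserves the uniform law on $\T^2$. Let $Q_r$ be the law of $(x_t)_{t\in\mathbb Z}$ when every $z_t$ is uniform modulo $2\pi$. On any interval, $Q_r$ has density
\begin{equation}\label{dens}
\prod_t\varphi_\sigma\big(\nabla^2x_t-f_t(x_t)\big),
\end{equation}
where $t$ runs over the interior times and $\varphi_\sigma$ is the wrapped Gaussian density. So windows separated by at least two sites are independent given the path outside them. A time shift, a time reversal or a boost maps $Q_r$ to $Q_{r'}$ with $r'$ admissible; for a boost, $r'_{t,p}=e^{\ii p(\alpha+\beta t)}r_{t,p}$.

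For each $x$, the variable $\cL Z_t(x)$ is centred Gaussian with variance $D$. Hence \eqref{noisy} is, in law, the motion under the force $\cL(r_t+\sigma D^{-1/2}Z_t)$.

\begin{lemma}\label{lem:flight}
Let $r$ be admissible, and suppose that $|\sigma\sum_{0\le s<t}\zeta_s|\le1/(2\ell)$ for all $t\le\ell$. Then for every initial state and all $t\le\ell$,
\[
|v_t-v_0|\le1/\ell,\qquad\Big|\sum_{0\le s<t}f_s'(x_s)\Big|\le1/(8\ell).
\]
\end{lemma}

\begin{proof}
Suppose that the first bound holds before time $t$. Then $x_s-sv_0$ has total variation at most $1$ on $0\le s<t$. Summation by parts and \eqref{adm} give
\[
\Big|\sum_{s<t}r_{s,p}e^{-\ii px_s}\Big|\le(1+P)k\sqrt{\ell/d}\le Ck^{-1/2}/\ell .
\]
So $\sum_{s<t}f_s(x_s)$ and $\sum_{s<t}f'_s(x_s)$ are at most $1/(8\ell)$ in modulus, and the induction continues.
\end{proof}

\begin{lemma}\label{lem:grad}
Let $r$ be admissible. For every state $z$ and all $\alpha,\beta\in\R$ there is a centred variable $\cS$, a function of the first $\ell$ steps, with $\E_z\cS^2\le Ck^{10}(\alpha^2+\ell^2\beta^2)$, such that
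\[
(\alpha\partial_x+\beta\partial_v)\cK_{0,\ell}\phi(z)=\E_z[\phi(z_\ell)\cS]
\]
for all bounded measurable $\phi$. In particular,
\begin{equation}\label{grad}
\ell^2|\partial_x\cK_{0,\ell}\phi|^2+|\partial_v\cK_{0,\ell}\phi|^2\le Ck^{10}\ell^2\big(\cK_{0,\ell}|\phi|^2-|\cK_{0,\ell}\phi|^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Put $a_t=f_t'(x_t)$ and $\theta=|\alpha|+\ell|\beta|$. Let $\tilde a_t=a_t$ if $|\sum_{s\le u}a_s|\le1/(8\ell)$ for all $u\le t$, and $\tilde a_t=0$ otherwise. By Lemma \ref{lem:flight}, $\tilde a_t=a_t$ for all $t<\ell$, outside an event of probability at most $2\exp(-1/(8\sigma^2\ell^3))$, which is negligible.

Solve $\nabla^2y_t=\tilde a_ty_t$ for $0\le t<\ell$, with $y_0=\alpha$ and $y_0-y_{-1}=\beta$. The partial sums of $\tilde a$ are bounded by $1/(8\ell)$. Summation by parts shows that $M=\max_t|y_t-y_{t-1}|$ satisfies $M\le|\beta|+(|\alpha|+2\ell M)/(8\ell)$. Hence $M\le2\theta/\ell$ and $|y_t|\le3\theta$.

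Choose a deterministic cutoff $\chi$ with $\chi_{-1}=\chi_0=1$ and $\chi_{\ell-1}=\chi_\ell=0$, whose first and second differences are $O(\ell^{-1})$ and $O(\ell^{-2})$. Put $h=\chi y$ and
\[
u_t=\nabla^2h_t-a_th_t=O(\theta\ell^{-2})+(\tilde a_t-a_t)h_t .
\]
Then $u_t$ depends only on $\zeta_0,\dots,\zeta_{t-1}$, and $\E\sum_{t<\ell}u_t^2\le C\theta^2\ell^{-3}$.

Move the initial state in the direction $(\alpha,\beta)$ and each $\zeta_t$ in the direction $u_t/\sigma$. The path then moves in the direction $h$, so $z_\ell$ does not move. For smooth $\phi$, Gaussian integration by parts gives the formula with $\cS=-\sigma^{-1}\sum_tu_t\zeta_t$, and $\E\cS^2\le C\theta^2/(\sigma^2\ell^3)$. The formula extends to bounded $\phi$ because the transition density is smooth. Cauchy--Schwarz gives \eqref{grad}.
\end{proof}

The next lemma is the amplification step. Although the noise is weak, the phase at a typical time remains uncertain at order one, given the frozen field and the distant past and future.

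\begin{lemma}\label{lem:bridge}
For admissible $r$, $1\le p\le P$, and any interval $J$ of length $L$, under $Q_r$,
\[
\frac1L\sum_{t\in J}\E\,\big|\E[e^{\ii px_t}\mid x_s,\ |s-t|\ge L]\big|\le\frac12 .
\]
\end{lemma}

\begin{proof}
Take $J=\{1,\dots,L\}$ and $u=L+2$. Regard $z_t$ as the point $(x_{t-1},x_t)\in\T^2$, so that $\partial_x$ rotates both coordinates. Let $q_{s,t}$ be the transition densities. By Jensen's inequality we may condition instead on all $x_s$ with $s\notin J$, which amounts to conditioning on $z_0$ and $z_u$. For $2\le t\le L$, the conditional density of $z_t$ is proportional to $q_{0,t}(z_0,\cdot)\,q_{t,u}(\cdot,z_u)$. Integrating by parts in $z_t$,
\begin{equation}\label{ibp}
\E\,\big|\E[e^{\ii px_t}\mid z_0,z_u]\big|\le\E|\partial_x\log q_{t,u}(z_t,z_u)|+\E|\partial_x\log q_{0,t}(z_0,z_t)| .
\end{equation}

Let $I_t$ be the mutual information between $z_t$ and $z_u$. For $t\le L$ we have $q_{t,u}\le C\sigma^{-2}$, so $0\le I_t\le C\log d$. Fix $t\le L-\ell$. Let $\nu$ be the density of $(z_t,z_{t+\ell},z_u)$, and let $\nu'$ be the density obtained by making the last two variables independent given the first. By the Markov property, the relative entropy of $\nu$ with respect to $\nu'$ is $I_{t+\ell}-I_t$.

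Take the variable $\cS$ of Lemma \ref{lem:grad}, started at time $t$ with $(\alpha,\beta)=(1,0)$, and replace it by its conditional expectation given $(z_t,z_{t+\ell})$. Then $\partial_x\log q_{t,u}=\E[\cS\mid z_t,z_u]$. Let $\epsilon(z_t,z_u)$ be the sign of this quantity. As $\cS$ is centred given $z_t$, we have $\int\epsilon\cS\nu'=0$. Also $\cS$ has the same law under $\nu$ and $\nu'$. Therefore
\[
\E|\partial_x\log q_{t,u}|=\int\epsilon\cS(\nu-\nu')\le2(\E\cS^2)^{1/2}\|\sqrt\nu-\sqrt{\nu'}\|_2\le Ck^5\sqrt{I_{t+\ell}-I_t}.
\]
Since $\sum_{t=1}^{L-\ell}(I_{t+\ell}-I_t)\le C\ell\log d$, these terms contribute at most $Ck^5\sqrt{\ell\log d/L}=C\sqrt{(\log d)/k}$ to the average. Time reversal gives the same bound for the last term of \eqref{ibp} with $t\ge\ell+2$. The remaining $O(\ell)$ times contribute $O(k^{-11})$.
\end{proof}

\subsection{Inheritance of the noise}

We first record two consequences of boost invariance. Suppose that the law of an array $(Y_{t,p})$ is invariant under multiplication by $(e^{\ii p(\alpha+\beta t)})_{t,p}$ for all $\alpha,\beta$. These characters of $(\alpha,\beta)\in\T^2$ and their conjugates are distinct and nontrivial. So the array is centred, and
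\begin{equation}\label{diag}
\E Y_{t,p}Y_{t',p'}=0\ \text{ always},\qquad\E Y_{t,p}\overline{Y_{t',p'}}=0\ \text{ unless }(t,p)=(t',p').
\end{equation}
In particular a boost-invariant signal has the same covariance as $Z$.

\begin{lemma}\label{lem:adm}
Let $S$ be a sum of $K\in[d/2,2d]$ independent boost-invariant signals, on an interval of length at most $e^{\sqrt k}$. Then $2S/K$ is admissible outside an event of negligible probability. So is $2\sigma D^{-1/2}Z$ on the same interval.
\end{lemma}

\begin{proof}
Fix $J,p,\beta$ as in \eqref{adm}. Each signal contributes to $\sum_{t\in J}S_{t,p}e^{\ii\beta t}$ a centred term with variance $|J|$ and modulus at most $|J|\le\ell$. By Bernstein's inequality the sum exceeds $k\sqrt{|J|d}/8$ with probability at most $4e^{-ck^2}$. Its modulus is $K\ell^2$-Lipschitz in $\beta$. Take a union bound over $J$, $p$ and a grid of mesh $d^{-2}$ in $\beta$. The Gaussian case is the same, on the event $\max|Z_{t,p}|\le k$.
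\end{proof}

Let $\mathcal M$ be the set of laws on $\T^{\mathbb Z}$ that are invariant under time shifts and boosts. For $\mu\in\mathcal M$, drive a rotor by a Poisson$(d)$ number of independent paths of law $\mu$, as in \eqref{dyn}. Give it an independent uniform state at time $0$, and solve in both directions of time. Let $\mathcal T\mu$ be the law of its phase. Each step is an area-preserving bijection of $\T^2$, so at every time the state is uniform and independent of the driving paths. It follows that $\mathcal T\mu\in\mathcal M$.

Say that $\mu\in\mathcal M$ has property $H(N)$ if, on an interval of length $N$, it is within total variation $d^{-2}$ of a mixture of laws $Q_r$ with $r$ admissible.

\begin{proposition}\label{prop:inherit}
Let $N\le e^{\sqrt k}$, and let $\mu\in\mathcal M$ have property $H(N+L)$. Let $S$ be the sum of the signals of $K$ independent paths of law $\mu$, on an interval $I$ of length $N$.

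(i) If $K\ge d/5$, then $\ee(S;\sqrt{s_*}Z)\le e^{-k}$.

(ii) If $K\in[d/2,2d]$, then there is a random admissible $r$ such that $\TV(S/K,\ r+\sigma D^{-1/2}Z)$ is negligible.

(iii) $\mathcal T\mu$ has property $H(N)$.
\end{proposition}

\begin{proof}
\emph{Step 1: ideal signals.} Apply $H(N+L)$ on an interval containing $I,I+1,\dots,I+L-1$. Shift the mixture back in time by a uniform element of $\{0,\dots,L-1\}$, and boost it uniformly. Since $\mu\in\mathcal M$, the new mixture is still within $d^{-2}$ of $\mu$ on $I$. We call a sample $(r,x)$ from it \emph{ideal}; it is defined at all times. Its law is boost-invariant, and Lemma \ref{lem:bridge} gives, for \emph{every} $t$ and $p$,
\begin{equation}\label{free}
\E\,\big|\E[e^{\ii px_t}\mid r;\ x_s,\ |s-t|\ge L]\big|\le1/2 .
\end{equation}
Put $s_i=d^{-2+i/100}$ for $0\le i<300$, and $s_{300}=s_*$. We shall produce white noise of each of these variances in turn. We use only windows that meet $I$. Where they protrude, we enlarge $I$, and restrict to $I$ afterwards.

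\emph{Step 2: a first noise.} We show that $\ee(\Sigma;\sqrt{s_0}Z)$ is negligible when $\Sigma$ is a sum of $32Pk^3$ independent ideal signals.

Take as windows the single times in a residue class modulo $4$. For an ideal sample, let the data be $r$, the path off the windows, and the points $\bar x_t=x_t-U_t$ in the windows, where the $U_t$ are independent and uniform on $[-\sigma,\sigma]$. Given the data, the $U_t$ are independent. The density of $U_t$ is proportional to the three factors of \eqref{dens} that contain $x_t$. If $|\zeta_{t-1}|,|\zeta_t|,|\zeta_{t+1}|\le1$, the arguments of these factors stay in $[-7\sigma,7\sigma]$ as $U_t$ ranges over $[-\sigma,\sigma]$. So for a suitable constant $c_1$, the conditional density is at least $c_1/\sigma$ throughout $[-\sigma,\sigma]$ with probability at least $c$. This event is determined by the data and is invariant under rotations. Given that it occurs, $\bar x_t$ is therefore uniform.

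The vectors $g'(x)$, $x\in\T$, span $\R^{2P}$. So with probability at least $c$, a group of $2P$ independent samples all have the above density bound and satisfy $|\det(g'(\bar x^1_t),\dots,g'(\bar x_t^{2P}))|\ge c$. For such a group, the inverse function theorem shows that the conditional law of $\sum_jg(\bar x^j_t+U^j_t)$ dominates $c$ times the uniform law on a ball of radius $c\sigma$.

Let $X$ be the sum of the signals of $k$ groups. With probability at least $1/2$, at least $ck$ groups are as above. Then the conditional law of $X_t$ has such a uniform law as a convolution factor, up to an error $(1-c)^{ck}$. Adding $\sqrt{s_0}Z_t$ changes that uniform law by at most $C/(d\sigma)$ in total variation. Both errors are $o(k^{-4})$. The determinant is analytic, and so almost surely nonzero at the actual phases; thus $X_t$ has a conditional density. Apply Lemma \ref{lem:glue} to each of the four residue classes, and add the results by \eqref{rules}.

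\emph{Step 3: resampling.} Let $s=s_i$ and $s'=s_{i+1}\le d^{0.01}s$. Choose a length $\Lambda$, a number $m\le d/k^5$ and an amplitude $\rho$ as follows:
\begin{align*}
\text{(a) if }s'\le d^{0.74}:&\qquad\Lambda=\lfloor d^{1/4}\rfloor,\quad m=\lfloor d/k^5\rfloor,\quad\rho^2=ks'/m;\\
\text{(b) if }s'\ge d^{0.75}:&\qquad\Lambda=L,\quad m=\lfloor ks'\rfloor,\quad\rho=1 .
\end{align*}
Fix $o\in\{0,\Lambda,2\Lambda,3\Lambda\}$. Take the windows $J_a=o+4\Lambda a+\{1,\dots,3\Lambda\}$, with middle thirds $A_a$. Given $r$ and the path $x$ off the windows, we construct a second path $x'$, independently in each window, so that $(x|_{J_a},x'|_{J_a})$ is conditionally exchangeable. We shall check that $y=\frac12(g(x)-g(x'))|_{J_a}$ satisfies
\begin{equation}\label{pair}
|y|^2\le C\Lambda\rho^2,\qquad\E|y_{t,p}|^2\ge c\rho^2\quad\text{for }t\in A_a .
\end{equation}

In case (b), let $x'$ be a conditionally independent copy of $x$. Then \eqref{free} gives $\E|y_{t,p}|^2\ge1/4$ on $A_a$.

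In case (a), take $0\le h\le1$ supported in $J_a$, equal to $1$ on $A_a$, with $|\nabla^2h|\le C\Lambda^{-2}$. Obtain $x'$ by one Metropolis step for the conditional law, with the proposals $x\pm\rho h$ equally likely. Given $r$, the acceptance probability is $1-\TV(x,x+\rho h)$. By \eqref{adm}, $|f_t'|\le Ck/\sqrt d$. So the path $x+\rho h$ obeys \eqref{noisy} with the force changed by at most $C\rho(k/\sqrt d+\Lambda^{-2})$, at $O(\Lambda)$ times. Its relative entropy with respect to $Q_r$ is thus at most
\[
C\sigma^{-2}\Lambda\rho^2(k^2/d+\Lambda^{-4})\le Ck^{15}d^{-0.01}=o(1).
\]
By Pinsker's inequality the step is accepted with probability at least $1/2$. When it is, $|y_{t,p}|=|\sin(p\rho/2)|$ on $A_a$. This proves \eqref{pair}.

Both constructions commute with boosts. By \eqref{diag}, the covariance matrix $\Gamma$ of $y$ is diagonal.

Now interchange $x$ and $x'$ in each window according to an independent fair sign. The resulting path is again ideal. Given the data $(r,x,x')$, its signal is fixed off the windows, and in each window it is a fixed vector plus the sign times $y$.

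\emph{Step 4: increasing the noise.} Put $\bar s=s/(16k^2)$. Let $X$ be $\sqrt{\bar s}Z$ plus $m$ independent ideal signals, represented as in Step 3. Given their data, the windows are independent. In each of them $X$ is a fixed vector plus $\sqrt{\bar s}Z+\sum_{j\le m}\epsilon_jy^j$, with independent signs $\epsilon_j$. Write $b^2=C\Lambda\rho^2$ for the bound in \eqref{pair}. In both cases
\[
\eta:=mb^4/\bar s^2\le Ck^6d^{0.02}\Lambda^2/m\le Cd^{-0.06}.
\]
The third moments of $\epsilon_jy^j$ vanish. By Lemma \ref{lem:lind}, the conditional law in the window is within $C\eta\le k^{-4}$ of a Gaussian law with covariance $\frac{\bar s}2\mathrm{Id}+\sum_jy^j\otimes y^j$. Moreover
\[
\E\Big\|\sum_jy^j\otimes y^j-m\Gamma\Big\|_{HS}^2\le mb^4 .
\]
So with probability at least $1-4\eta$ this covariance is at least $m\Gamma$. Since $\Gamma$ is diagonal and $m\rho^2\ge ks'/2$, \eqref{pair} shows that $m\Gamma$ dominates the covariance of $\sqrt{s'}\,1_{A_a}Z$. Hence Lemma \ref{lem:glue} applies.

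The middle thirds for the four values of $o$ partition $\mathbb Z$. Adding the four results, we find that $\ee(\sqrt sZ+\Sigma;\sqrt{s'}Z)$ is negligible when $\Sigma$ is a sum of $16k^2m$ independent ideal signals.

\emph{Step 5: conclusion.} Combine Step 2 with $300$ applications of Step 4, using \eqref{rules}. This needs at most $Cd/k^3$ signals. So for a sum $\Sigma$ of $\lfloor d/(5k^2)\rfloor$ ideal signals, $\ee(\Sigma;\sqrt{s_*}Z)$ is negligible. Replacing them by signals with path law $\mu$ adds at most $1/d$, which leaves the total below $k^{-4}$. The sum $S$ contains $k^2$ disjoint groups of this size, and Lemma \ref{lem:repair} gives (i).

For (ii), we have $K^2\sigma^2/D\le s_*$. By (i) there is a coupling in which $S/K=r+\sigma D^{-1/2}Z$ on $I$, outside an event of negligible probability, with $r$ independent of $Z$. The admissible sequences form a symmetric convex set. By Lemma \ref{lem:adm}, $r$ is admissible except with negligible probability; when it is not, replace it by $0$.

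For (iii), the number of driving paths lies in $[d/2,2d]$ except with negligible probability. The state of the driven rotor at the start of $I$ is uniform and independent of them. So by (ii) its law on $I$ is within a negligible distance of a mixture of the $Q_r$. This distance does not depend on $\mu$ or $N$, and it is less than $d^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:noise}]
Put $\mu_0=Q_0$ and $\mu_{i+1}=\mathcal T\mu_i$. The law $\mu_0$ lies in $\mathcal M$ and has $H(N)$ for every $N$. Also $T+(T+1)L\le e^{\sqrt k}$. By Proposition \ref{prop:inherit}(iii), $\mu_i$ has $H(T+(T+1-i)L)$ for $i\le T$. In particular $\mu_T$ has $H(T+L)$.

Under $\mu_i$, the vector $(x_{-1},\dots,x_i)$ has the same law as at the root of the deterministic tree, where $x_{-1}=x_0-v_0$. For $i=0$ this holds because both laws are uniform. It passes from $i$ to $i+1$ because the path of a rotor up to time $i+1$ depends on its children only up to time $i$.

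So the children of the root have independent paths of law $\mu_T$ on $0\le t<T$, and Proposition \ref{prop:inherit}(i) and (ii) apply to them. Since $s_*\ge d^{1-6\delta}$ and $e^{-k}<3\exp(-d^\delta)$, the theorem follows.
\end{proof}

\section{Proof of Theorem \ref{thm:tree}}

We condition on $K\in[d/2,2d]$ and put $\bar D=D/K$. All bounds are uniform in $K$. Since $K/d\to1$ in probability, it suffices to show that $(v_{\tau T}-v_0)/\sqrt{\bar DT}$ converges to Brownian motion.

\begin{lemma}\label{lem:short}
On any subinterval of $[0,T)$ of length $t\le d^{0.4}$, we have $\TV(S,\sqrt KZ)\le Cd^{-0.09}$.
\end{lemma}

\begin{proof}
Let $Y,Y'$ be the signals of two children on the interval. Then $|Y|^2=Pt$, and by \eqref{diag},
\[
\|\E Y^{\otimes3}\|^2_{HS}=\E\langle Y,Y'\rangle^3\le Pt\,\E\langle Y,Y'\rangle^2\le Ct^2 .
\]
Split the children into two halves. By Proposition \ref{prop:inherit}(i), the sum over the first half has a component $\sqrt{s_*}Z$, up to a negligible error. By Lemma \ref{lem:lind} we may then replace the sum over the second half by white noise of the same variance, at a cost of
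\[
Cdts_*^{-3/2}+Cdt^2s_*^{-2}\le Cd^{-0.09}.
\]
This white noise has variance at least $s_*$, so it allows us to replace the first half in turn.
\end{proof}

Under the input $\sqrt KZ$ the velocity increments are independent centred Gaussians of variance $\bar D$. This proves the theorem when $T\le d^{0.4}$. From now on $T>d^{0.4}$.

By Proposition \ref{prop:inherit}(ii), we may replace $S/K$ on $[0,T)$ by $\xi=r+\sigma D^{-1/2}Z$, with $r$ random and admissible. Given $r$, the root is the Markov chain \eqref{noisy}. Lemma \ref{lem:short} carries over to $K\xi$, and by Lemma \ref{lem:adm}, $\xi$ is admissible except with negligible probability. When it is, Lemma \ref{lem:flight} without noise gives, for every trajectory,
\begin{equation}\label{disp}
|v_{s+t}-v_s|\le\lceil t/\ell\rceil/\ell .
\end{equation}
We use blocks of length $B=k^{36}\ell<d^{0.34}$. Over a block, the bound \eqref{disp} is $\Delta:=k^{36}/\ell$.

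\subsection{The error over one block}

Fix $\omega\in\R\setminus\mathbb Z$ and put $e_\omega(x,v)=e^{\ii\omega v}$. We work in the Hilbert space $e_\omega L^2(\T^2)$. It has the orthonormal basis $e^{\ii(jx+qv)}$, with $j\in\mathbb Z$ and $q\in\omega+\mathbb Z$. The operators $\cK_{s,t}$ are contractions on it, because the chain preserves the uniform law. Define the dual norms
\[
[\phi]^2=\sum_{j,q}(\ell^2j^2+q^2)|\hat\phi(j,q)|^2,\qquad[u]_*^2=\sum_{j,q}\frac{|\hat u(j,q)|^2}{\ell^2j^2+q^2}.
\]
Let $\Phi_t$ be the map $z_t\mapsto z_{t+B}$ generated by the forces $\cL\xi_s$, and put
\[
\lambda=e^{-\omega^2\bar DB/2},\qquad u_t=e_\omega\circ\Phi_t^{-1}-\lambda e_\omega .
\]

\begin{lemma}\label{lem:block}
For $0\le t\le T-B$, we have $\E[u_t]_*^2\le Ck^{-11}(\omega\bar DB)^2$.
\end{lemma}

\begin{proof}
We take $t=0$ and omit the subscript.

\emph{Gaussian input.} Suppose first that $\xi=Z/\sqrt K$. Transport $e_\omega$ one step at a time. A kick with force $f$ multiplies the mode $(j,q)$ by $e^{-\ii qf(x)}=\sum_nb_n(q)e^{\ii nx}$. The free motion then sends $(j,q)$ to $(j,q-j)$. The forces are independent, and their law is invariant under translations in $x$. Hence $\E b_n(q)\overline{b_{n'}(q)}=0$ for $n\ne n'$.

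It follows that the mean squared Fourier coefficients after $s$ steps form the distribution of a Markov chain $(j_s,q_s)$. It starts at $(0,\omega)$ and moves by
\[
j_{s+1}=j_s+n\ \text{ with probability }\E|b_n(q_s)|^2,\qquad q_{s+1}=q_s-j_{s+1}.
\]
Call a step with $n\ne0$ a jump. Comparing $e^{-\ii qf}$ with $1$ and with $1-\ii qf$ gives
\begin{equation}\label{jump}
\Prob(n\ne0)\le\bar Dq^2,\qquad\Prob(|n|>P)+\E|b_0(q)-1|^2\le C\bar D^2q^4 .
\end{equation}
Let $\mathcal J$ be the event that there is a jump in the block, so that $\Prob(\mathcal J)\le\omega^2\bar DB$. The coefficient of $e_\omega\circ\Phi^{-1}$ at $(0,\omega)$ has mean $\lambda$, because the velocity increments are independent Gaussians. Therefore
\[
\E[u]_*^2=\frac{\Prob(\mathcal J^c)-\lambda^2}{\omega^2}+\E\Big[\frac1{\ell^2j_B^2+q_B^2};\ \mathcal J\Big].
\]
The first numerator is $(\E|b_0(\omega)|^2)^B-|\E b_0(\omega)|^{2B}\le CB\bar D^2\omega^4$, by \eqref{jump}. Put $M=\ell/k^{11}$. Final states with $j_B\ne0$ or $|q_B|>M$ contribute at most $\omega^2\bar DB/M^2$.

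For the other final states, the last jump starts from a state with $j_s\ne0$ and $q_s=q_B$, and has size $-j_s$. Let $\mathcal Q=\{1\le|j|\le P,\ |q|\le M\}$. Summing over $s$ and using \eqref{jump}, these final states contribute at most
\[
\bar D\sum_{s<B}\Prob\big((j_s,q_s)\in\mathcal Q\big)+C\bar D^2M^2B\,\Prob(\mathcal J).
\]
Let $V\le\ell$ be the supremum, over initial states, of the expected number of visits to $\mathcal Q$ at $\ell$ consecutive times. It is enough to consider initial states in $\mathcal Q$. From there the chain makes at most $2M+1$ visits before it next jumps. It jumps within $\ell$ steps with probability at most $\bar D(P+1)^2\ell^3\le1/2$. So $V\le2M+1+V/2$. The chain cannot visit $\mathcal Q$ before its first jump, so the sum above is at most $\Prob(\mathcal J)\,CMB/\ell$. Altogether,
\[
\frac{\E[u]_*^2}{(\omega\bar DB)^2}\le C\Big(\frac1B+\frac1{\bar DBM^2}+\frac M\ell+\bar DM^2\Big)\le Ck^{-11}.
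\]

\emph{Arbitrary input.} Suppose that $|v_B-v_0|\le\Delta'$ for every initial state. We claim that
\begin{equation}\label{crude}
[u]_*\le C|\omega|\big(\Delta'/\ell+\Delta'^2+\bar DB\big).
\end{equation}
The last term bounds $[(1-\lambda)e_\omega]_*$. The function $u'=e_\omega\circ\Phi^{-1}-e_\omega$ has norm at most $|\omega|\Delta'$, so its modes with $j\ne0$ give the first term. For the other modes, test against a function $\phi$ of $v$ alone. Put $\vartheta_w(z_0)=1\{v_B>w\}-1\{v_0>w\}$. By area preservation and periodicity,
\[
\langle u',\phi\rangle=\int_{\T^2}e^{-\ii\omega v_0}\big(\phi(v_B)-\phi(v_0)\big)=\frac1{2\pi}\int_0^{2\pi}\phi'(w)\Big(\int_{\T\times\R}e^{-\ii\omega v_0}\vartheta_w\,dz_0\Big)dw .
\]
Each step preserves area and each force has mean zero, so $\int\vartheta_w\,dz_0=0$. We may thus subtract $e^{-\ii\omega w}$ from $e^{-\ii\omega v_0}$. As $\vartheta_w$ vanishes for $|v_0-w|>\Delta'$, the inner integral is at most $C|\omega|\Delta'^2$. This proves \eqref{crude}.

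\emph{The actual input.} By Lemma \ref{lem:short}, couple $\xi$ with $Z/\sqrt K$ on the block, with failure probability at most $Cd^{-0.09}$. If $\xi$ is admissible, \eqref{crude} with $\Delta'=\Delta$ gives $[u]_*\le Ck^{39}|\omega|\bar DB$, and $k^{78}d^{-0.09}\le k^{-11}$. Inadmissibility has negligible probability. On that event use $\Delta'=C\sum_{s<B}|\xi_s|$, whose moments are polynomially bounded in $d$, and Cauchy--Schwarz.
\end{proof}

\subsection{Summation of the errors}

The blocks need not be independent. We sum their errors using the regularity provided by the white component.

\begin{lemma}\label{lem:sum}
Let $0\le t_0<t_1=t_0+(N+2)B\le T$ with $N\ge1$, and put $X=\omega^2\bar DNB$. Let $U$ be uniform on $\{0,\dots,B-1\}$, independent of everything else. Let $\Psi$ be a function of the velocity increments after time $t_1$, with $|\Psi|\le1$. Put $\chi=\E[e^{\ii\omega(v_{t_1}-v_{t_0+U})}\Psi]$. Then for every $\omega\in\R$,
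\[
\Big|\chi-e^{-X/2}\,\E\big[e^{\ii\omega(v_{t_1}-v_{t_1-2B+U})}\Psi\big]\Big|\le Ck^{-2}\sqrt{X(1-\mathrm{Re}\,\chi)} .
\]
\end{lemma}

\begin{proof}
We may take $t_0=0$ and, by continuity, $\omega\notin\mathbb Z$. Given $r$, the function $\psi(z)=\E[\Psi\mid r,z_{t_1}=z]$ is periodic in $v$. Put
\[
\phi_t=\cK_{t,t_1}(e_\omega\psi),\qquad m_t=\langle e_\omega,\phi_t\rangle=\E[e^{\ii\omega(v_{t_1}-v_t)}\Psi\mid r].
\]
The norm $\|\phi_t\|$ is nondecreasing in $t$ and at most $1$. Integrating \eqref{grad} over $\T^2$ gives $[\phi_t]^2\le Ck^{10}\ell^2(\|\phi_{t+\ell}\|^2-\|\phi_t\|^2)$. Hence
\begin{equation}\label{energy}
\sum_{t=B}^{(N+1)B-1}[\phi_t]^2\le Ck^{10}\ell^3\big(1-\|\phi_B\|^2\big)\le\frac{Ck^7}{\bar D}\big(1-\|\phi_B\|^2\big).
\end{equation}
Since $\|\phi_B\|\ge|m_a|$ for $a<B$, we have $\E(1-\|\phi_B\|^2)\le2(1-\mathrm{Re}\,\chi)$.

Area preservation gives $m_t-\lambda m_{t+B}=\langle\E[u_t\mid r],\phi_{t+B}\rangle$. Telescoping, the left side of the lemma is at most
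\[
\E\,\frac1B\sum_{a<B}|m_a-\lambda^Nm_{a+NB}|\le\frac1B\Big(\sum_{t<NB}\E[u_t]_*^2\Big)^{1/2}\Big(\sum_{t<NB}\E[\phi_{t+B}]^2\Big)^{1/2}.
\]
Lemma \ref{lem:block} and \eqref{energy} now give the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tree}]
\emph{Finite-dimensional distributions.} As $T>d^{0.4}$, we have $B/T\to0$ and $\Delta/\sqrt{\bar DT}\le Cd^{-0.02}$. By \eqref{disp}, moving a time by $O(B)$ does not affect the limit. Fix $\theta\in\R$ and $0\le\tau<\tau'\le1$, and take $\omega=\theta/\sqrt{\bar DT}$. Lemma \ref{lem:sum} gives
\[
\E\big[e^{\ii\omega(v_{\lfloor\tau'T\rfloor}-v_{\lfloor\tau T\rfloor})}\Psi\big]-e^{-\theta^2(\tau'-\tau)/2}\,\E\Psi\to0,
\]
uniformly over functions $\Psi$ of the later increments with $|\Psi|\le1$. By induction, the increments converge to independent Gaussians with the Brownian variances.

\emph{Tightness.} Let $0\le s<s+t\le T$ with $t\ge d^{0.35}$. Apply Lemma \ref{lem:sum} with $\Psi=1$, $t_1=s+t$ and $N=\lfloor t/B\rfloor-2$. Then $\chi(\omega)$ is the characteristic function of a variable $Y$, which is within $2\Delta$ of $v_{s+t}-v_s$ when $\xi$ is admissible.

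Velocity increments are centred, because each phase is uniform given $\xi$. So the second expectation in the lemma is $1+O(\omega^2\Delta^2)$. Our choice of $t$ ensures that $\omega^2\Delta^2\le Ck^{-2}X$. Thus $\mathcal E=|\chi-e^{-X/2}|$ satisfies $\mathcal E\le Ck^{-2}\sqrt{X(X+\mathcal E)}+Ck^{-2}X$, whence $\mathcal E\le Ck^{-2}X$. It follows that
\[
\E(1-\cos\omega Y)^2=\tfrac32-2\,\mathrm{Re}\,\chi(\omega)+\tfrac12\mathrm{Re}\,\chi(2\omega)\le CX^2+Ck^{-2}X .
\]
Averaging over $\omega\in[0,1/a]$ yields, for $a\ge4\Delta$,
\begin{equation}\label{tail}
\Prob\big(|v_{s+t}-v_s|>a,\ \xi\text{ admissible}\big)\le C\Big(\frac{\bar Dt}{a^2}\Big)^2+Ck^{-2}\,\frac{\bar Dt}{a^2}.
\end{equation}

Consider the dyadic grids $\{\lfloor iT2^{-j}\rfloor\}_i$ for $j\le j_*$, where $j_*$ is the last level with $T2^{-j}\ge2d^{0.35}$. At level $j$ apply \eqref{tail} with $a=\sqrt{\bar DT}/j^2$. This exceeds $4\Delta$, since $j_*\le C\log T\le Ck^{1/3}$. The probability that some increment at a level $j\ge j_0$ exceeds its threshold is at most
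\[
C\sum_{j\ge j_0}2^{-j}j^8+Ck^{-2}j_*^5+o(1)=C\sum_{j\ge j_0}2^{-j}j^8+o(1).
\]
Within a cell of the finest grid, \eqref{disp} bounds the oscillation by $Cd^{0.35}/\ell^2=o(\sqrt{\bar DT})$. Outside the exceptional event, the rescaled path therefore has modulus of continuity at most $C/j_0+o(1)$ at scale $2^{-j_0}$. Letting $j_0\to\infty$ proves tightness, and completes the proof.
\end{proof}

\end{document}
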